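\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathcal E}
\newcommand{\Lap}{\mathcal L}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Strongly Connected Networks on Which OSNI Feedback Gives Robust Consensus of Nonlinear Negative-Imaginary Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear negative-imaginary (NI) plants coupled by output strictly negative-imaginary (OSNI) controllers are known to reach output consensus on finite connected undirected graphs, under steady-state and energy conditions. This paper determines how far that result extends among strongly connected, locally finite directed networks with bounded weighted degree, finite or infinite. All bounded solutions reach consensus, for all plants and controllers that satisfy a steady-state condition and are drawn from finitely many models, if and only if the network is reversible and positive recurrent. They all reach consensus in the time average if and only if it is reversible and recurrent. On every reversible network we also find the exact worst-case order of the time that two outputs spend apart. It is attained by identical single-input single-output plants with the controller $1/(s+1)$. On positive recurrent networks, Lipschitz and gain conditions on the individual systems give consensus from every uniformly bounded initial state.
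\end{abstract}

\section{Introduction}

Negative-imaginary (NI) systems, introduced by \citet{lp}, model structures with colocated force inputs and position outputs. Their nonlinear counterpart \citep{gmp} is defined by dissipativity with supply rate $u^T\dot y$, which is the mechanical power delivered to the system. An output strictly negative-imaginary (OSNI) system dissipates, in addition, a fixed multiple of $|\dot y|^2$ \citep{bl}.

Consensus of linear NI plants was studied by \citet{wlp} and \citet{sl}. The starting point of this paper is Theorem~3 of \citet{source}. It gives output consensus of identical nonlinear NI plants under the protocol $U=[\Lap\otimes M(s)]Y$, where $M$ is OSNI and $\Lap$ is the graph Laplacian. Later work allows heterogeneous plants and nonlinear edge controllers \citep{het}, free body motion \citep{free} and nonlinear feedthrough \citep{chen}. In these nonlinear results the graph is finite and undirected. Their proofs apply LaSalle's principle to the total energy, and do not show how the duration of disagreement depends on the network. Outside NI theory, sufficient conditions for consensus are available for passive agents on finite digraphs \citep{yz}, and for infinite networks under a small-gain condition \citep{nmkz}.

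The closest work in method concerns extended dissipative systems. \citet{gs1,gs2} bound the energy flux by the local dissipation, and deduce that relatively compact trajectories on $\R$ and $\R^2$ are near equilibria most of the time. The orders $\sqrt T$ and $T/\log T$ appear there, as do periodic counterexamples in higher dimensions. \citet{slij} treats lattices. Our upper bound adapts their scheme to weighted graphs and to plants that may oscillate for ever without dissipation. Most of the work below goes into the converse, which must be proved on every network and within the class of NI plants.

We consider strongly connected, locally finite networks with bounded weighted degree, carrying finitely many different plant and controller models that satisfy a steady-state condition. The results go beyond the work above in four respects.
\begin{itemize}
\item[(a)] The OSNI protocol guarantees consensus of bounded solutions exactly on the reversible positive recurrent networks. It guarantees their consensus in the mean exactly on the reversible recurrent ones (Theorem~\ref{thm:main}). Finite undirected graphs are a special case of the first class.
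\item[(b)] On a reversible network, two outputs of a bounded solution are $\varepsilon$ apart for a time at most $CK(T)$ during $[0,T]$, where $K$ is a capacity determined by the network alone. For unit weights and under a local gain condition, the constant for neighbouring nodes depends on the state bound and the degree bound, but not otherwise on the graph (Theorem~\ref{thm:upper}).
\item[(c)] One plant, depending only on the degree bound, attains the order $K(T)$ on every reversible network (Theorem~\ref{thm:lower}).
\item[(d)] On reversible positive recurrent networks, boundedness of the solution need not be assumed when the individual systems satisfy Lipschitz, coercivity and gain conditions (Theorem~\ref{thm:global}). Every connected locally finite graph can be given weights of this kind.
\end{itemize}

\emph{Notation:} $|\cdot|$ is the Euclidean norm, $j$ is the imaginary unit and $\bar\alpha$ is the complex conjugate of $\alpha$. A dot denotes $d/dt$. The indicator of a set $F$ is $\mathbf 1_F$.

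\emph{Graph Theory Preliminaries:} A \emph{network} is a finite or countable set $\V$ of at least two nodes, with weights $a_{ik}\ge0$ and $a_{ii}=0$. Nodes $i$ and $k$ are neighbours if $a_{ik}+a_{ki}>0$. We always require that each node has finitely many neighbours, that the arcs of positive weight form a strongly connected digraph, and that $\sum_k a_{ik}\le d$ for some $d$ and all $i$. The edge set $\E$ lists each pair of neighbours once, with an arbitrary orientation $e=(i,k)$. The Laplacian is $(\Lap\psi)_i=\sum_k a_{ik}(\psi_i-\psi_k)$.

Fix a node $o$. The network is \emph{reversible} if there are $\mu_i>0$, normalised by $\mu_o=1$, such that $\mu_ia_{ik}=\mu_ka_{ki}=:c_e$ for each edge $e=(i,k)$. In that case we write
\[
\|\psi\|^2=\sum_i\mu_i|\psi_i|^2,\qquad D(\psi)=\sum_{e=(i,k)}c_e|\psi_i-\psi_k|^2\le 2d\|\psi\|^2 .
\]
A reversible network is \emph{positive recurrent} if $\sum_i\mu_i<\infty$. It is \emph{recurrent} if the infimum of $D(\psi)$ over finitely supported real $\psi$ with $\psi_o=1$ is zero, and \emph{transient} otherwise. These are the usual notions for the random walk with generator $-\Lap$; see \citet{lyons}.

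\section{Preliminaries}

All systems have the form
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad y=h(x),\qquad u,y\in\R^m,
\end{equation}
with finite-dimensional state, $f$ locally Lipschitz and $h$ of class $C^1$.

\begin{definition}[\citealp{gmp,source,free}]
The system \eqref{eq:sys} is \emph{NI} if there is a $C^1$ storage function $V\ge0$ with $\dot V\le u^T\dot y$ along all trajectories. It is \emph{OSNI} if $\dot V\le u^T\dot y-\delta|\dot y|^2$ for such a function and some $\delta>0$.
\end{definition}

Node $i$ carries an NI plant with state $x_i$, input $u_i$, output $y_i$ and storage $V_i$. Edge $e$ carries an OSNI controller with state $z_e$, input $v_e$, output $w_e$ and storage $S_e$. Throughout, only finitely many different models occur, so one $\delta$ serves all edges. The protocol is
\begin{equation}\label{eq:protocol}
v_e=y_i-y_k,\quad w_{ik}=w_e,\quad w_{ki}=-w_e\quad\text{for }e=(i,k),\qquad u_i=\sum_k a_{ik}w_{ik}.
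\end{equation}
If every controller has transfer function $M(s)$, this is $U=[\Lap\otimes M(s)]Y$. A closed-loop solution is \emph{bounded} if $|x_i(t)|$ and $|z_e(t)|$ are bounded uniformly in $i$, $e$ and $t$. Solutions are defined on $[0,\infty)$ unless stated otherwise.

\begin{definition}
A solution reaches \emph{consensus} if $y_i(t)-y_k(t)\to0$ for each pair $i,k$. It reaches \emph{mean consensus} if $T^{-1}\int_0^T|y_i-y_k|^2dt\to0$ for each pair. Its \emph{disagreement time} is
\[
\Theta_{ik}(\varepsilon,T)=\operatorname{meas}\{t\in[0,T]:|y_i(t)-y_k(t)|\ge\varepsilon\}.
\]
\end{definition}

The outputs of a bounded solution are bounded and Lipschitz in time. For such a solution, consensus is therefore equivalent to $\Theta_{ik}(\varepsilon,T)=O(1)$, and mean consensus to $\Theta_{ik}(\varepsilon,T)=o(T)$, for all $i,k$ and $\varepsilon>0$.

For a reversible network and $T\ge0$, define
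\begin{equation}\label{eq:K}
K_k(T)=\inf\{\|\psi\|^2+TD(\psi):\ \psi\text{ finitely supported},\ \psi_k=1\},\qquad K=K_o .
\end{equation}
Since $D(\psi)\le2d\|\psi\|^2$, the infimum is unchanged if finite support is replaced by $\|\psi\|<\infty$. The function $K$ is nondecreasing, and
\begin{equation}\label{eq:Kgrowth}
K\ge1,\qquad K(T+s)\le(1+2ds)K(T)\ \ (s\ge0),\qquad K(\lambda T)\le\lambda K(T)\ \ (\lambda\ge1).
\end{equation}

\begin{lemma}\label{lem:K}
On a reversible network:
\begin{itemize}
\item[i)] $\sup_TK(T)=\sum_i\mu_i$, and $K(T)=o(T)$ if and only if the network is recurrent;
\item[ii)] $K_k\le C_kK$ for a constant $C_k$. For an undirected graph with unit weights one can take $C_k=(4d)^{\operatorname{dist}(o,k)}$.
\end{itemize}
\end{lemma}

\begin{proof}
i) If $\sum_i\mu_i<\infty$, then $D(\mathbf 1_F)\le d\sum_{i\notin F}\mu_i\to0$ as finite sets $F$ exhaust $\V$. Hence $K\le\sum_i\mu_i$. If $K$ is bounded, near-minimisers satisfy $D(\psi)\to0$ as $T\to\infty$. They then tend to $1$ pointwise, and Fatou's lemma gives $\sum_i\mu_i\le\sup K$. Also, \eqref{eq:K} shows that $K(T)/T$ decreases to $\inf D(\psi)$.

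ii) Let $e$ join $l$ and $k$, let $\psi_l=1$, and put $Q=\|\psi\|^2+TD(\psi)$. If $\psi_k\ge1/2$, rescaling gives $K_k(T)\le4Q$. Otherwise $Q\ge\mu_l+Tc_e/4$, while the test function $\mathbf 1_{\{k\}}$ gives $K_k(T)\le\mu_k(1+dT)$. Thus $K_k\le\max\{4,\mu_k/\mu_l,4d\mu_k/c_e\}K_l$. Iterate along a shortest path from $o$.
\end{proof}

\section{An Initial Dissipation Result}

The total energy of an infinite network need not be finite, so we localise it. Localising the $V_i$ alone would leave a flux proportional to $w_e$, whereas the controllers dissipate only $|\dot w_e|^2$. We therefore assign the energy $V_i-u_i^Ty_i$ to node $i$, which makes the flux proportional to $\dot w_e$. For finitely supported $\psi$ and $e=(i,k)$, put $\Psi_e=(\psi_i^2+\psi_k^2)/2$ and
\[
W_\psi=\sum_i\mu_i\psi_i^2(V_i-u_i^Ty_i)+\sum_ec_e\Psi_eS_e .
\]

\begin{lemma}\label{lem:diss}
Let the network be reversible, and suppose that all of $|y_i|$, $|w_e|$, $V_i$ and $S_e$ are at most $B$ on $[0,T]$. Then
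\begin{equation}\label{eq:local}
W_\psi(T)+\frac\delta2\sum_ec_e\Psi_e\int_0^T|\dot w_e|^2dt\le W_\psi(0)+\frac{2B^2}{\delta}\,TD(\psi).
\end{equation}
Moreover, there is $C=C(B,d,\delta)$ such that, whenever $k$ is an endpoint of $e$,
\begin{equation}\label{eq:edge}
c_e\int_0^T|\dot w_e|^2dt\le CK_k(T).
\end{equation}
\end{lemma}

\begin{proof}
The NI inequality gives $\frac d{dt}(V_i-u_i^Ty_i)\le-\dot u_i^Ty_i$. By reversibility, \eqref{eq:protocol} and the OSNI inequality,
\begin{align*}
\dot W_\psi&\le\sum_{e=(i,k)}c_e\Big(\dot w_e^T\big[-\psi_i^2y_i+\psi_k^2y_k+\Psi_e(y_i-y_k)\big]-\delta\Psi_e|\dot w_e|^2\Big)\\
&=\sum_{e=(i,k)}c_e\Big(\tfrac12(\psi_k^2-\psi_i^2)\,\dot w_e^T(y_i+y_k)-\delta\Psi_e|\dot w_e|^2\Big).
\end{align*}
Since $|\psi_i+\psi_k|\le2\sqrt{\Psi_e}$, the first term in the last bracket is at most
\[
2B|\psi_i-\psi_k|\sqrt{\Psi_e}\,|\dot w_e|\le\frac\delta2\Psi_e|\dot w_e|^2+\frac{2B^2}\delta(\psi_i-\psi_k)^2 .
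\]
Integration gives \eqref{eq:local}. Next, $|W_\psi|\le(B+dB^2+dB/2)\|\psi\|^2$, and $\psi_k=1$ implies $\Psi_e\ge1/2$. Taking the infimum over such $\psi$ gives \eqref{eq:edge}.
\end{proof}

\section{Consensus of Networked NI Systems}

We prove the positive results first, then construct the counterexamples, and combine them in Section~\ref{sec:class}.

\subsection{An upper bound on the disagreement time}

Dissipation cannot remove a disagreement that the controllers sustain with constant outputs. The first assumption excludes this possibility.

\medskip\noindent\textbf{Assumption I:} Every bounded closed-loop solution defined on $\R$, along which every $w_e$ is constant, satisfies $y_i\equiv y_k$ for all $i,k$.

\medskip\noindent The second assumption is a sufficient condition that involves the network only through $d$.

\medskip\noindent\textbf{Assumption II:} There are $g,b>0$ with $2dgb<1$ such that the following hold for trajectories on $\R$ with bounded state and input.
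\begin{itemize}
\item[(a)] If a controller has constant output $w$, then its input $v$ is constant and $|w|\le b|v|$.
\item[(b)] If two plants, of the same model or not, have constant inputs $u,\hat u$ and a constant output difference, then $|y-\hat y|\le g(|u|+|\hat u|)$.
\end{itemize}

\begin{lemma}\label{lem:gain}
Assumption II implies Assumption I.
\end{lemma}

\begin{proof}
Along a solution as in Assumption I, all $u_i$ and $v_e$ are constant, and
\begin{equation}\label{eq:gain}
|u_i|\le b\sum_ka_{ik}|y_i-y_k|\le gb\sum_ka_{ik}(|u_i|+|u_k|).
\end{equation}
Hence $\sup_i|u_i|\le2dgb\sup_i|u_i|$, so all inputs vanish. By II(b), neighbours have equal outputs.
\end{proof}

\begin{theorem}\label{thm:upper}
i) Let the network be reversible and let Assumption I hold. For every bounded solution, all nodes $i,k$ and every $\varepsilon>0$, there is $C$ such that
\begin{equation}\label{eq:upper}
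\Theta_{ik}(\varepsilon,T)\le CK(T)\qquad\text{for all }T\ge0 .
\end{equation}
ii) Suppose that the graph is undirected with unit weights, that Assumption II holds, and that $k$ is a neighbour of $i=o$. Then $C$ can be chosen to depend only on the models, $d$, $\varepsilon$ and the bound on the states.
\end{theorem}

\begin{proof}
i) Let $\E_n$ be the finite set of edges with an endpoint within distance $n$ of $o$. We claim that, for some integer $n\ge1$,
\begin{equation}\label{eq:detect}
t\ge n\ \text{ and }\ |y_i(t)-y_k(t)|\ge\varepsilon\quad\Longrightarrow\quad\sum_{e\in\E_n}\int_{t-n}^{t+n}|\dot w_e|^2ds\ge\frac1n .
\end{equation}
Otherwise, choose a violating time $t_n$ for each $n$ and shift the solution by $t_n$. The shifted states are bounded and uniformly Lipschitz. By the Arzel\`a--Ascoli theorem and a diagonal argument, a subsequence converges in each component, locally uniformly on $\R$. Each differential equation involves finitely many components, so the limit is a bounded solution on $\R$. Its controller outputs are constant by the Cauchy--Schwarz inequality, and it satisfies $|y_i(0)-y_k(0)|\ge\varepsilon$. This contradicts Assumption I.

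Integrating \eqref{eq:detect} over the times of disagreement in $[n,T]$ gives
\[
\Theta_{ik}(\varepsilon,T)\le n+2n^2\sum_{e\in\E_n}\int_0^{T+n}|\dot w_e|^2ds .
\]
Now \eqref{eq:upper} follows from \eqref{eq:edge}, Lemma~\ref{lem:K} ii) and \eqref{eq:Kgrowth}.

ii) The size of $\E_n$ and the constants $C_l$ of its endpoints are bounded in terms of $n$ and $d$. It therefore suffices to find one $n$ for which \eqref{eq:detect} holds for all the graphs and solutions concerned. If there is none, choose a violating graph, solution and time for each $n$. Number the nodes of each graph in breadth-first order, starting with $o$ and $k$. For a given radius there are finitely many possible numbered balls about $o$, including their orientations and models. Along a diagonal subsequence, the ball of each radius is eventually constant. These balls define a connected graph with degrees at most $d$. The limit argument of part i) gives a solution on this graph that violates Assumption I, contrary to Lemma~\ref{lem:gain}.
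\end{proof}

\subsection{Global consensus on positive recurrent networks}

The next assumption replaces positive definiteness of the total storage function by conditions on the individual systems.

\medskip\noindent\textbf{Assumption III:} The vector fields and output maps of all models are globally Lipschitz. Their storage functions are radially unbounded, and $V_i\ge|y_i|^2/(2g)$ and $S_e\ge|w_e|^2/(2b)$, with $g,b$ as in Assumption II.

\medskip\noindent The closed-loop vector field is then globally Lipschitz in the supremum norm. Thus each uniformly bounded initial state determines a unique solution that is bounded on finite time intervals.

\begin{theorem}\label{thm:global}
Let the network be reversible and positive recurrent, and let Assumptions II and III hold. Then the solution from every uniformly bounded initial state reaches consensus.
\end{theorem}

\begin{proof}
Both $\mu_i$ and $c_e$ are summable. Fix $T$, take $\psi=\mathbf 1_F$ in \eqref{eq:local} and let $F$ exhaust $\V$. Since $D(\mathbf 1_F)\to0$,
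\[
W(T)+\frac\delta2\sum_ec_e\int_0^T|\dot w_e|^2dt\le W(0),\qquad W=\hat V+\hat S-\sum_ec_ew_e^Tv_e,
\]
where $\hat V=\sum_i\mu_iV_i$ and $\hat S=\sum_ec_eS_e$. By Assumption III and $D(y)\le2d\|y\|^2$,
\[
\Big|\sum_ec_ew_e^Tv_e\Big|\le(2b\hat S)^{1/2}(4dg\hat V)^{1/2}\le\sqrt{2dgb}\,(\hat V+\hat S).
\]
So $\hat V+\hat S$ is bounded on $[0,\infty)$ and each $\dot w_e$ is square integrable. Each individual state is bounded in time, though the bound may depend on the node or edge.

Let $t_n\to\infty$. As before, a subsequence of the shifted solutions converges componentwise to a solution on $\R$. In the limit, each component is bounded and each $w_e$ is constant, so \eqref{eq:gain} holds. Fatou's lemma gives $\sum_ec_e|w_e|^2<\infty$, whence $\sum_i\mu_i|u_i|\le2\sum_ec_e|w_e|<\infty$. Multiplying \eqref{eq:gain} by $\mu_i$, summing and using reversibility, we obtain
\[
\sum_i\mu_i|u_i|\le2dgb\sum_i\mu_i|u_i| .
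\]
Thus all inputs vanish, and all outputs of the limit agree by II(b). The sequence $t_n$ was arbitrary, so consensus follows.
\end{proof}

\begin{remark}
Every connected locally finite undirected graph has weights to which Theorem~\ref{thm:global} applies. Choose summable $\mu_i>0$, let $n_i$ be the degree of $i$, and use the Metropolis rule $a_{ik}=\mu_i^{-1}\min\{\mu_i/n_i,\mu_k/n_k\}$ on the edges. Then one can take $d=1$.
\end{remark}

\subsection{NI realisation of prescribed trajectories}\label{sec:real}

In Sections~\ref{sec:real}--\ref{sec:lower} we take $m=1$ and $g=1/(4d)$. Every edge carries the controller $M(s)=1/(s+1)$, realised as $\dot z=-z+v$, $w=z$. With $S=z^2/2$ it satisfies $\dot S=v\dot w-\dot w^2$, and it meets Assumptions II and III with $b=1$. The protocol implies
\begin{equation}\label{eq:filter}
\dot u_i+u_i=(\Lap y)_i .
\end{equation}

We shall first design the desired motion using a smooth auxiliary system
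\begin{equation}\label{eq:aux}
\dot\eta=F(\eta,u),\qquad y=\Phi(\eta),
\end{equation}
which need not be NI. A trajectory of \eqref{eq:aux} with continuous input is \emph{$B$-admissible} if, for all $0\le s\le t$,
\begin{equation}\label{eq:adm}
|\eta(t)|\le B,\qquad|u(t)|\le B,\qquad\Big|\int_0^t(gu-y)\Big|\le B,\qquad\int_s^tu\dot y\ge-B .
\end{equation}
The next lemma uses an energy tank, a device from passivity-based control \citep{ds,franken}. We combine it with an oscillator that enforces the steady-state condition.

\begin{lemma}\label{lem:real}
Given \eqref{eq:aux} and $B$, there is an NI plant with smooth globally Lipschitz $f$, linear $h$ and positive definite quadratic storage $V\ge y^2/(2g)$, which satisfies II(b) and has the following property. The input and output of every $B$-admissible trajectory are reproduced by a plant trajectory lying in a fixed compact set.
\end{lemma}

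\begin{proof}
Let $G=\nabla\Phi^TF$. The plant has state $x=(y,\sigma,\eta,\beta)$, output $y$ and equations
\begin{align*}
\dot y&=\sigma+\chi\,(G-\sigma),&\dot\eta&=\chi F,\\
\dot\sigma&=gu-y,&\dot\beta&=\frac\chi\beta\,P-\lambda(\beta^2/2)\,\beta,
\end{align*}
where $P=(u-y/g)(G-\sigma)-\eta^TF$. Here $\chi(x,u)$ is smooth with compact support in $\{\beta>0\}$, and $\lambda:\R\to[0,1]$ is smooth and equal to $1$ for large arguments. Both are specified below. The vector field is smooth and globally Lipschitz. Put
\[
V_0=\frac{y^2+\sigma^2}{2g}+\frac{|\eta|^2}2,\qquad V=V_0+\frac{\beta^2}2 .
\]
Then
\[
\dot V=\frac{y\dot y}g+\Big(u-\frac yg\Big)\big[\sigma+\chi(G-\sigma)\big]-\lambda\beta^2=u\dot y-\lambda\beta^2,
\]
so the plant is NI. If $u$ is constant and $\sigma$ is bounded, the time average of $y$ is $gu$. A constant difference of two outputs therefore equals $g(u-\hat u)$, which gives II(b).

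For an admissible trajectory, set $y=\Phi(\eta)$ and $\sigma=\int_0^t(gu-y)$. Along it, $P=u\dot y-\dot V_0$. By \eqref{eq:adm}, there is $B_1$, independent of the trajectory, with $|P|\le B_1$ and $\int_s^tP\ge-B_1$. Choose $\lambda=0$ on $(-\infty,B_1+1]$ and $\lambda=1$ on $[B_1+2,\infty)$, and solve
\[
\dot E=P-2\lambda(E)E,\qquad E(0)=B_1+1 .
\]
We have $\dot E<0$ at $E=B_1+2$, and $\dot E=P$ during every excursion below $B_1+1$. Hence $1\le E\le B_1+2$. With $\beta=\sqrt{2E}$, all the resulting pairs $(x,u)$ lie in one compact subset of $\{\beta>0\}$. Choose $\chi=1$ on this set. These pairs then solve the plant equations.
\end{proof}

Suppose now that copies of \eqref{eq:aux}, coupled by the protocol, have a bounded solution for which
\begin{equation}\label{eq:check}
\sup_{i,t}\Big|\int_0^ty_i\Big|<\infty,\qquad\inf_i\,\inf_{s\le t}\int_s^tu_i\dot y_i>-\infty .
\end{equation}
By \eqref{eq:filter}, the integrals $\int_0^tu_i$ are uniformly bounded too. All node trajectories are therefore $B$-admissible for one $B$. By Lemma~\ref{lem:real}, the same outputs occur in a bounded solution for identical NI plants satisfying Assumptions II and III.

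\subsection{Networks that are not reversible}

\begin{lemma}\label{lem:nonrev}
If the network is not reversible, there are identical NI plants, satisfying Assumptions II and III with the controller $1/(s+1)$, and a bounded solution that does not reach mean consensus.
\end{lemma}

\begin{proof}
By Kolmogorov's criterion \citep{kelly}, there is a cycle of $n\ge3$ distinct nodes, labelled modulo $n$, with
\begin{equation}\label{eq:cycle}
\prod_la_{l,l+1}>\prod_la_{l+1,l}.
\end{equation}
Indeed, if there were none, strong connectivity would give every arc a reverse arc. The product of the ratios $a_{ik}/a_{ki}$ along a path from $o$ would then be path independent and would define $\mu$.

A shortest cycle satisfying \eqref{eq:cycle} has no chord. A one-way chord would close a shorter cycle with positive forward product and zero backward product. A two-way chord would split the cycle in two and multiply both sides of \eqref{eq:cycle} by the same positive number, so one of the two shorter cycles would satisfy \eqref{eq:cycle}. Fix a shortest cycle.

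Choose $t_l>a_{l,l-1}/a_{l,l+1}$ with $\prod_lt_l=1$, and $J_l>0$ with $J_l=t_lJ_{l-1}$. There are complex numbers $\alpha_l$ with $\im(\alpha_l\bar\alpha_{l+1})=J_l$ for all $l$. To find them, set $\alpha_1=1$ and choose $\alpha_2,\dots,\alpha_{n-1}$ in turn. Each is constrained to a line that misses the origin, so $\alpha_{n-1}$ can be chosen nonreal. The last two conditions are then independent real linear equations for $\alpha_n$. Set $\alpha_i=0$ off the cycle. Since there is no chord,
\begin{equation}\label{eq:power}
\im\big(\bar\alpha_l(\Lap\alpha)_l\big)=a_{l,l+1}J_l-a_{l,l-1}J_{l-1}>0 .
\end{equation}

Take the auxiliary system $\dot\eta=j\Omega\eta$, $y=\re\eta$, with $\eta_i(0)=\alpha_i$, and start the controllers on their periodic responses. The mean of the periodic function $u_i\dot y_i$ is
\[
\frac\Omega2\,\im\frac{\bar\alpha_i(\Lap\alpha)_i}{1+j\Omega}.
\]
By \eqref{eq:power}, it is positive on the cycle for small $\Omega>0$. Off the cycle, $y_i\equiv0$. Thus \eqref{eq:check} holds. Finally, $J_1\ne0$ implies $\alpha_1\ne\alpha_2$, so $y_1-y_2$ is a nonzero sinusoid.
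\end{proof}

\subsection{A matching lower bound on reversible networks}\label{sec:lower}

In this construction all nodes oscillate in phase, and node $o$ holds a smaller amplitude than the rest. It thereby draws energy from the network, in an amount of order at least $K(T)$ by time $T$. It stores this energy and releases it in bursts of fixed size. The next two lemmas describe the amplitudes and the timing of the bursts. They use an auxiliary time $\tau$, and a prime denotes $d/d\tau$.

\begin{lemma}\label{lem:q}
On a reversible network there are nondecreasing functions $q_i:[0,\infty)\to[0,1]$ with $q_o\equiv1$ such that, for $i\ne o$,
\begin{equation}\label{eq:q}
q_i''+2q_i'=-(\Lap q)_i/d,\qquad q_i(0)=q_i'(0)=0,
\end{equation}
and $q_i'\le1$ and $\int_0^\infty|(\Lap q)_i|\,d\tau\le3d$. The function $\rho=(\Lap q)_o$ is nonincreasing with values in $[0,d]$, and $R(\tau)=\int_0^\tau\rho$ satisfies
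\begin{equation}\label{eq:R}
K(\tau)\le1+\Big(1+\frac1{2d}\Big)R(\tau).
\end{equation}
\end{lemma}

\begin{proof}
The matrix $\Pi=I-\Lap/d$ is stochastic and preserves $\mu$, so its norm on $X=\ell^\infty\cap\ell^1(\mu)$ is at most one. With $\gamma(\tau)=\tau e^{-\tau}$, equation \eqref{eq:q} is equivalent to $q_i=\gamma*(\Pi q)_i$ for $i\ne o$. Iterate this map from $q=\mathbf 1_{\{o\}}$, keeping $q_o=1$. It is a contraction on $C([0,T];X)$ because $\int_0^T\gamma<1$. All iterates are nondecreasing in $\tau$ with values in $[0,1]$, and so is the limit. The assertions on $\rho=\sum_ka_{ok}(1-q_k)$ follow.

Let $i\ne o$. Then $q_i'=\gamma'*(\Pi q)_i\le\int_0^\infty|\gamma'|<1$. Monotonicity of $(\Pi q)_i$ gives $q_i\le(\Pi q)_i$, that is, $(\Lap q)_i\le0$. Hence
\[
\int_0^\tau|(\Lap q)_i|=d\,(q_i'+2q_i)\le3d .
\]
Since $q\in\ell^1(\mu)$, we have $\sum_i\mu_i(\Lap q)_i=0$. Therefore
\[
R(\tau)=d\sum_{i\ne o}\mu_i(q_i'+2q_i)\ge2d\,(\|q(\tau)\|^2-1).
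\]
Moreover, $D(q)=\sum_i\mu_iq_i(\Lap q)_i\le\rho$, so $\tau D(q(\tau))\le\tau\rho(\tau)\le R(\tau)$. Using $q(\tau)$ as a test function for $K(\tau)$ gives \eqref{eq:R}.
\end{proof}

The bursts are timed by a stick--slip oscillator, the classical Prandtl--Tomlinson model of friction. Its slips remain fast however slowly it is driven. Define $\nu$, $H$, $\theta$ and $\omega$ by $\nu(0)=\theta(0)=0$ and
\begin{equation}\label{eq:slip}
\nu'=-2\nu-\rho/d,\qquad H=-\int_0^\tau\nu,\qquad\omega=\theta'=H-\theta-2\sin\theta .
\end{equation}

\begin{lemma}\label{lem:slip}
We have $|\nu|\le1/2$ and $0\le\omega\le5$. For integers $0\le n_1\le n_2$ and $N\ge0$,
\begin{gather}
\sum_{n=n_1+1}^{n_2}\omega(n/5)^2\le\frac{25}d\big(R(n_2/5)-R(n_1/5)\big)+350,\label{eq:cost}\\
\#\{1\le n\le N:\ \omega(n/5)\ge2/3\}\ge\frac{R(N/5)}{4\pi d}-2 .\label{eq:count}
\end{gather}
\end{lemma}

\begin{proof}
Since $0\le\rho\le d$, we have $-1/2\le\nu\le0$. Thus $H=R/(2d)+\nu/2$ is nondecreasing. From $(H-\theta)'=-(H-\theta)-\nu+2\sin\theta$ we obtain $|H-\theta|\le5/2$. Hence $|\omega|\le5$ and $|\theta-R/(2d)|\le3$. Next,
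\begin{equation}\label{eq:omega}
\omega'=-\nu-(1+2\cos\theta)\omega,\qquad\omega(0)=0,
\end{equation}
so $\omega\ge0$ and $\omega'\ge-3\omega$. As $e^{-3/5}>1/2$,
\[
\theta\big((n+1)/5\big)-\theta(n/5)\ge\omega(n/5)/10\ge\omega(n/5)^2/50 .
\]
The sum in \eqref{eq:cost} is therefore at most $50\big(\theta(n_2/5)+1-\theta(n_1/5)\big)$, which proves \eqref{eq:cost}.

Suppose that $\theta(\tau)\in2\pi l+[\pi,4\pi/3]$ for an integer $l\ge0$. At an earlier time $\theta$ was equal to $2\pi l+2\pi/3$, and $\omega$ was nonnegative. Since $H$ is nondecreasing, $H(\tau)\ge2\pi l+2\pi/3+\sqrt3$. On the interval in question, $\theta+2\sin\theta\le2\pi l+\pi$. Hence $\omega(\tau)\ge\sqrt3-\pi/3>2/3$. Crossing the interval takes time at least $\pi/15>1/5$, so each crossing contains a time $n/5$. At least $\theta(N/5)/(2\pi)-1$ crossings are complete by time $N/5$. This proves \eqref{eq:count}.
\end{proof}

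\begin{theorem}\label{thm:lower}
For each $d>0$ there are constants $\varepsilon_0,c_1,c_2>0$ and a single-input single-output NI plant, satisfying Assumptions II and III with the controller $1/(s+1)$, with the following property. On every reversible network with degree bound $d$, and for every choice of $o$, copies of this plant and controller have a solution with
\[
\Theta_{ok}(\varepsilon_0,T)\ge c_1K(T)-c_2\qquad\text{for all }k\ne o\text{ and }T\ge0 .
\]
The states of this solution are bounded by a constant that depends only on $d$.
\end{theorem}

\begin{proof}
All bounds in this proof depend only on $d$ and on the fixed function $\kappa$ chosen next.

\emph{Step 1: the outputs.} Let $\kappa$ be a nonzero smooth $1$-periodic function supported in $(0,1/2)+\Z$. Put $p=\ddot\kappa+\dot\kappa$, and scale $\kappa$ so that $\int_0^1p^2=1/5$. Let $\tilde\kappa$ and $\tilde p$ be the translates of $\kappa$ and $p$ by $1/2$. Their supports are disjoint from that of $\kappa$. Set $\tau(t)=\int_0^tp^2$, so that $\tau=n/5$ throughout $[n-1/2,n]$.

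Evaluating the functions of Lemmas~\ref{lem:q} and \ref{lem:slip} at $\tau(t)$, define
\[
(\iota_i,r_i,\nu_i,\phi_i,\omega_i)=
\begin{cases}(1,\ 1,\ \nu,\ e^{j\theta},\ \omega),&i=o,\\(0,\ 2-q_i,\ q_i',\ 1,\ 0),&i\ne o,\end{cases}
\qquad y_i=r_ip+\tfrac13\omega_i\tilde p .
\]
Drive the controllers with these outputs from $z_e(0)=0$, and let $u_i$ be the resulting plant inputs. All these signals, and the $\dot y_i$, are uniformly bounded.

\emph{Step 2: one auxiliary system generates all the outputs.} By \eqref{eq:q} and \eqref{eq:slip}, every node satisfies $\dot\nu_i=p^2(-2\nu_i+(\Lap r)_i/d)$. By \eqref{eq:filter} and $p\tilde p=0$, it also satisfies $p(\dot u_i+u_i)=p^2(\Lap r)_i$. The term $\Lap r$ therefore cancels in the derivative of $\xi_i=\nu_i-pu_i/d$. With $\zeta=e^{2\pi jt}$ and \eqref{eq:omega}, the variables $\eta_i=(\zeta,\iota_i,r_i,\xi_i,\phi_i,\omega_i)$ solve
\begin{align*}
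\dot\zeta&=2\pi j\zeta,&\dot r_i&=-(1-\iota_i)p^2\nu_i,&\dot\phi_i&=jp^2\omega_i\phi_i,\\
\dot\iota_i&=0,&\dot\xi_i&=-2p^2\nu_i+(p-\dot p)u_i/d,&\dot\omega_i&=-p^2\big[\iota_i\nu_i+(1+2\re\phi_i)\omega_i\big],
\end{align*}
where $\nu_i$ stands for $\xi_i+pu_i/d$. Regard $p$, $\dot p$ and $\tilde p$ as functions of $\zeta$ on the unit circle, and extend them smoothly to $\mathbb C$. This is a system \eqref{eq:aux} on $\R^8$, and it is the same for all nodes and all networks.

We next verify \eqref{eq:check}. The integral $\int_0^tr_ip$ is bounded, because $r_i$ is monotone and bounded and $p$ has a bounded primitive. Since $\omega_i$ is constant on each interval $[n-1/2,n]$, the function $\omega_i\tilde p$ has the bounded primitive $\omega_i(\dot{\tilde\kappa}+\tilde\kappa)$. This gives the first part of \eqref{eq:check}. For the same reason, the solution of \eqref{eq:filter} is
\begin{equation}\label{eq:split}
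u_i=\hat u_i+\tfrac13(\Lap\omega)_i\,\dot{\tilde\kappa},\qquad\dot{\hat u}_i+\hat u_i=(\Lap r)_i\,p,\quad\hat u_i(0)=0,
\end{equation}
where $\Lap\omega$ is the Laplacian of the family $(\omega_i)$.

\emph{Step 3: the work at a node $i\ne o$.} Here $y_i=r_ip$, so the disjoint supports give $u_i\dot y_i=\hat u_i\dot y_i$. The total variation of $(\Lap q)_i$ is at most $2d$. Using Lemma~\ref{lem:q},
\[
\int_0^\infty|(\Lap r)_i|\,dt\le\sum_{n\ge0}\ \sup_{[n/5,(n+1)/5]}|(\Lap q)_i|\le5\int_0^\infty|(\Lap q)_i|\,d\tau+2d\le17d .
\]
Thus $\hat u_i$, and with it $u_i\dot y_i$, is bounded in $L^1(0,\infty)$ uniformly in $i$.

\emph{Step 4: the work at $o$.} Let $\hat\rho(t)=\rho(\tau(t))$, which is nonincreasing with values in $[0,d]$. Since $(\Lap r)_o=-\hat\rho$, the function $\varrho=\hat u_o+\hat\rho\dot\kappa$ satisfies $\dot\varrho+\varrho=\dot{\hat\rho}\dot\kappa$ and $\varrho(0)=0$. Hence $\int_0^\infty|\varrho|\le d\max|\dot\kappa|$. With $d_o=\sum_ka_{ok}$, equation \eqref{eq:split} and the disjoint supports give
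\[
u_o\dot y_o=-\hat\rho\,\dot\kappa\dot p+\frac{d_o}9\,\omega_o^2\,\dot{\tilde\kappa}\dot{\tilde p}+\varrho\,\dot y_o .
\]
The periodic function $-\dot\kappa\dot p$ has mean $\gamma_0=\int_0^1\ddot\kappa^2>0$. Replacing it by its mean changes the integral of the first term by a bounded amount, since $\hat\rho$ is monotone and bounded. For integers $0\le n_1\le n_2$ we obtain
\[
\int_{n_1}^{n_2}u_o\dot y_o\,dt=\gamma_0\Big(\int_{n_1}^{n_2}\hat\rho\,dt-\frac{d_o}9\sum_{n=n_1+1}^{n_2}\omega(n/5)^2\Big)+O(1).
\]
Monotonicity of $\rho$ also gives
\[
\int_{n_1}^{n_2}\hat\rho\,dt\ge\sum_{n=n_1+1}^{n_2}\rho(n/5)\ge5\big(R(n_2/5)-R(n_1/5)\big)-d .
\]
By \eqref{eq:cost}, $d_o\le d$ and $25/9<5$, the work is bounded below. Noninteger endpoints change it by a bounded amount. Thus \eqref{eq:check} holds with bounds independent of the network, and Lemma~\ref{lem:real} supplies a single plant for all networks.

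\emph{Step 5: the disagreement.} On $[n-1/2,n]$ we have $y_k=0$ for $k\ne o$, while $y_o=\omega(n/5)\tilde p/3$. Put $\varepsilon_0=\max|p|/9$, and let $c_0>0$ be the measure of $\{t\in[0,1]:|p(t)|\ge\max|p|/2\}$. Each $n$ counted in \eqref{eq:count} contributes at least $c_0$ to the disagreement time. With $N=\lfloor T\rfloor$,
\[
\Theta_{ok}(\varepsilon_0,T)\ge c_0\Big(\frac{R(N/5)}{4\pi d}-2\Big).
\]
By \eqref{eq:Kgrowth}, $K(T)\le5(1+2d)K(N/5)$. Inequality \eqref{eq:R} now gives the result.
\end{proof}

\subsection{The networks with robust output feedback consensus}\label{sec:class}

\begin{theorem}\label{thm:main}
Fix $m\ge1$ and a strongly connected, locally finite network with bounded weighted degree. For the protocol \eqref{eq:protocol} with finitely many plant and controller models, the following statements are equivalent:
\begin{itemize}
\item[i)] The network is reversible and positive recurrent.
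\item[ii)] For all NI plants and OSNI controllers satisfying Assumption I, every bounded solution reaches consensus.
\item[iii)] For all NI plants and OSNI controllers satisfying Assumptions II and III, the solution from every uniformly bounded initial state reaches consensus.
\item[iv)] For all identical NI plants satisfying Assumptions II and III with the controller $I_m/(s+1)$, every bounded solution reaches consensus.
\end{itemize}
Statements i), ii) and iv) remain equivalent when ``positive recurrent'' is replaced by ``recurrent'' and ``consensus'' by ``mean consensus''.
\end{theorem}

\begin{proof}
In both versions, i) implies ii) by Theorem~\ref{thm:upper} and Lemma~\ref{lem:K}, and ii) implies iv) by Lemma~\ref{lem:gain}. In the first version, i) implies iii) by Theorem~\ref{thm:global}, and iii) contains iv).

Suppose that i) fails, and first let $m=1$. If the network is not reversible, Lemma~\ref{lem:nonrev} contradicts both versions of iv). If it is reversible but not positive recurrent, then $K(T)\to\infty$, and the solution in Theorem~\ref{thm:lower} does not reach consensus. If it is transient, then $K(T)/T$ has a positive limit, and that solution does not reach mean consensus.

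For $m>1$, append $m-1$ independent channels $\dot y=gu-y$ with storage $y^2/(2g)$, and start these channels and their controllers at zero. They are NI and preserve Assumptions II and III.
\end{proof}

\begin{remark}
Theorem~3 of \citet{source} concerns a finite connected undirected graph, for which $\mu\equiv1$. Its hypotheses imply our Assumption I. Indeed, $M$ is stable, so on a bounded solution defined on $\R$ the $w_e$ are differences of the node signals $M(s)y_i$. If they are constant, the steady-state gain assumption of that paper gives $U=0$. Connectedness then gives $w_e=0$, and its assumptions on the controller give $v_e=0$. The implication i)$\Rightarrow$ii) thus recovers that theorem for bounded solutions, which are the solutions covered by its use of LaSalle's principle.
\end{remark}

\begin{remark}
On positive recurrent networks, i)$\Rightarrow$ii) also holds for the controllers of \citet{free}. These have $w_e=\check w_e+D_ev_e$ with $D_e=D_e^T$ and $\check w_e=h_e(z_e)$, and the OSNI inequality and Assumption I are imposed on $\check w_e$. Along a bounded solution,
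\[
\sum_i\mu_iV_i+\sum_ec_e\big(S_e-v_e^T\check w_e-\tfrac12v_e^TD_ev_e\big)
\]
is bounded, may be differentiated termwise, and has derivative at most $-\delta\sum_ec_e|\dot{\check w}_e|^2$. The argument for Theorem~\ref{thm:upper} i) then applies with $\check w_e$ in place of $w_e$.
\end{remark}

\begin{remark}
On networks that are not positive recurrent, boundedness of the solution is a hypothesis of our positive results. Consensus is asserted for each pair of nodes, and not uniformly over all pairs. The converse statements concern the protocol \eqref{eq:protocol}. The plants constructed for them are not required to satisfy the observability-type assumptions of \citet{source}, which our positive results do not use.
\end{remark}

\section{Example}

Consider the pendulum of \citet{source},
\[
\tfrac14\ddot y=-5y-4.9\sin y+u,\qquad V=\tfrac18\dot y^2+\tfrac52y^2+4.9(1-\cos y).
\]
Suppose that two trajectories with constant inputs have $y-\hat y\equiv\Delta$. Then
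\[
5\Delta+9.8\sin(\Delta/2)\cos(\hat y+\Delta/2)=u-\hat u .
\]
If $\hat y$ is not constant, this forces $\sin(\Delta/2)=0$, so $|\Delta|=|u-\hat u|/5$. If it is constant, both pendulums are at rest, and $|u|\ge(5-4.9/\pi)|y|\ge3|y|$, with the same bound for $\hat u$ and $\hat y$. So II(b) holds with $g=1/3$. With the controller $b/(s+1)$ and storage $w^2/(2b)$, Assumptions II and III hold whenever $db<3/2$.

Place these pendulums on the chain $\{0,1,2,\dots\}$, with $o=0$, $a_{i+1,i}=1$ and $a_{i,i+1}=\lambda\in(0,2]$, and take $b=1/3$. Then $\mu_i=\lambda^i$. For $\lambda<1$, the infinite chain reaches consensus from every uniformly bounded initial state. For $\lambda=1$, the network is recurrent and every bounded solution reaches mean consensus. For $\lambda>1$, it is transient, and even mean consensus fails for the plant and controller of Theorem~\ref{thm:lower}.

On $\Z^n$ with unit weights, minimising the quadratic form in \eqref{eq:K} by the Fourier transform gives
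\[
\frac1{K(T)}=\frac1{(2\pi)^n}\int_{[-\pi,\pi]^n}\frac{d\vartheta}{1+2T\sum_{l=1}^n(1-\cos\vartheta_l)} .
\]
The worst-case disagreement time therefore has order $\sqrt T$ for $n=1$, $T/\log T$ for $n=2$, and $T$ for $n\ge3$.

These estimates also apply to finite networks, because restricting test functions shows that $K$ does not increase on passing to a subgraph. Take pendulums with $b=1/3$ on any connected $N$-node subgraph of $\Z^2$, with a given bound on the states. By Theorem~\ref{thm:upper} ii), any two neighbours satisfy
\[
\Theta_{ik}(\varepsilon,T)\le C\min\{N,\ T/\log T\}\qquad(T\ge2),
\]
with $C$ independent of the subgraph. For the plant of Theorem~\ref{thm:lower}, the total disagreement time on any such subgraph can be at least $c_1N-c_2$. The linear dependence on $N$ thus cannot be improved for the class of NI plants.

\section{Conclusion}

Among strongly connected, locally finite networks with bounded weighted degree, the reach of the OSNI consensus protocol is decided by the random walk on the network. Under a steady-state condition, consensus of all bounded solutions is guaranteed exactly when the walk is reversible and positive recurrent. Mean consensus is guaranteed exactly when it is reversible and recurrent. On every reversible network, the capacity $K(T)$ is the worst-case order of the disagreement time, and identical scalar plants with a first-order controller attain it. We have not determined whether Assumptions II and III give mean consensus on every recurrent network without a bound on the solution.

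\begin{thebibliography}{99}

\bibitem[Bhowmick and Lanzon(2019)]{bl}
Bhowmick, P. and Lanzon, A. (2019). Output strictly negative imaginary systems and its connections to dissipativity theory. In \emph{58th IEEE Conference on Decision and Control}, 6754--6759.

\bibitem[Chen et~al.(2024)]{chen}
Chen, Y., Shi, K., Petersen, I.R., and Ratnam, E.L. (2024). On the stability of networked nonlinear negative imaginary systems with applications to electrical power systems. arXiv:2406.01206.

\bibitem[Duindam and Stramigioli(2004)]{ds}
Duindam, V. and Stramigioli, S. (2004). Port-based asymptotic curve tracking for mechanical systems. \emph{European Journal of Control}, 10(5), 411--420.

\bibitem[Franken et~al.(2011)]{franken}
Franken, M., Stramigioli, S., Misra, S., Secchi, C., and Macchelli, A. (2011). Bilateral telemanipulation with time delays: a two-layer approach combining passivity and transparency. \emph{IEEE Transactions on Robotics}, 27(4), 741--756.

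\bibitem[Gallay and Slijep\v{c}evi\'c(2001)]{gs1}
Gallay, T. and Slijep\v{c}evi\'c, S. (2001). Energy flow in formally gradient partial differential equations on unbounded domains. \emph{Journal of Dynamics and Differential Equations}, 13, 757--789.

\bibitem[Gallay and Slijep\v{c}evi\'c(2012)]{gs2}
Gallay, T. and Slijep\v{c}evi\'c, S. (2012). Distribution of energy and convergence to equilibria in extended dissipative systems. arXiv:1212.1573.

\bibitem[Ghallab et~al.(2018)]{gmp}
Ghallab, A.G., Mabrok, M.A., and Petersen, I.R. (2018). Extending negative imaginary systems theory to nonlinear systems. In \emph{57th IEEE Conference on Decision and Control}, 2348--2353.

\bibitem[Kelly(1979)]{kelly}
Kelly, F.P. (1979). \emph{Reversibility and Stochastic Networks}. Wiley.

\bibitem[Lanzon and Petersen(2008)]{lp}
Lanzon, A. and Petersen, I.R. (2008). Stability robustness of a feedback interconnection of systems with negative imaginary frequency response. \emph{IEEE Transactions on Automatic Control}, 53(4), 1042--1046.

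\bibitem[Lyons and Peres(2016)]{lyons}
Lyons, R. and Peres, Y. (2016). \emph{Probability on Trees and Networks}. Cambridge University Press.

\bibitem[Noroozi et~al.(2020)]{nmkz}
Noroozi, N., Mironchenko, A., Kawan, C., and Zamani, M. (2020). Small-gain theorem for stability, cooperative control and distributed observation of infinite networks. arXiv:2002.07085.

\bibitem[Shi et~al.(2020a)]{source}
Shi, K., Vladimirov, I.G., and Petersen, I.R. (2020a). Robust output feedback consensus for networked identical nonlinear negative-imaginary systems. arXiv:2005.11492.

\bibitem[Shi et~al.(2020b)]{het}
Shi, K., Vladimirov, I.G., and Petersen, I.R. (2020b). Robust output feedback consensus for networked heterogeneous nonlinear negative-imaginary systems. In \emph{Australian and New Zealand Control Conference}, 214--219.

\bibitem[Shi et~al.(2023)]{free}
Shi, K., Petersen, I.R., and Vladimirov, I.G. (2023). Output feedback consensus for networked heterogeneous nonlinear negative-imaginary systems with free-body motion. \emph{IEEE Transactions on Automatic Control}, 68, 5536--5543.

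\bibitem[Skeik and Lanzon(2020)]{sl}
Skeik, O. and Lanzon, A. (2020). Robust output consensus of homogeneous multi-agent systems with negative imaginary dynamics. \emph{Automatica}, 113, 108799.

\bibitem[Slijep\v{c}evi\'c(2013)]{slij}
Slijep\v{c}evi\'c, S. (2013). The energy flow of dissipative systems on infinite lattices. arXiv:1301.3304.

\bibitem[Wang et~al.(2015)]{wlp}
Wang, J., Lanzon, A., and Petersen, I.R. (2015). Robust output feedback consensus for networked negative-imaginary systems. \emph{IEEE Transactions on Automatic Control}, 60(9), 2547--2552.

\bibitem[Yue and Zelazo(2025)]{yz}
Yue, F.-Y. and Zelazo, D. (2025). A passivity analysis for nonlinear consensus on digraphs. arXiv:2508.21428.

\end{thebibliography}
\end{document}
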